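# Multiobjective Markov Control Processes with an Unknown Initial Distribution: Sharp Bounds on the Distance to the Virtual Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

A strong Pareto policy minimizes the distance from its cost vector to the virtual minimum, and it depends on the initial distribution. This paper asks within what factor of the minimal distance a *single* policy can stay for *all* initial distributions. We consider discounted Markov control processes on Borel spaces with $q\ge2$ nonnegative costs, under standard semicontinuity and inf-compactness assumptions, and compute the best factor that holds in every such model. In the Euclidean norm it is $(\sqrt q+\sqrt{q+8})/4$, and we obtain it for every $\ell_p$-norm with $2\le p\le\infty$. For randomized Markov policies the best Euclidean factor is $\sqrt q$, and we obtain it for every monotone norm. The Markov factor is attained by a deterministic stationary policy that minimizes a weighted sum of the costs. All the lower bounds hold within the class of finite models.

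*2020 Mathematics Subject Classification:* 90C40, 90C29, 93E20.

*Keywords and phrases:* Markov control processes, strong Pareto policies, compromise solutions, Markov policies, uniform optimality.

## 1 Introduction

A discounted Markov control process (MCP) with a single cost has, under the usual hypotheses, a policy that is optimal for every initial distribution. The same is true of Pareto optimality for a cost vector

$$V(\pi,\gamma)=(V_1(\pi,\gamma),\dots,V_q(\pi,\gamma)),$$

where $\pi$ is the policy and $\gamma$ is the initial distribution, because it suffices to minimize a positively weighted sum.

Among the Pareto policies, Hernández-Lerma and Romera [11] single out the *strong* ones. These minimize the distance

$$\rho(\pi,\gamma):=\|V(\pi,\gamma)-V^*(\gamma)\|$$

to the *virtual minimum* $V^*(\gamma)$, whose coordinates are the separate infima of the $q$ costs. The initial distribution is fixed throughout [11]. In their linear-quadratic example [11, Example 5.7] this makes no difference: $\gamma$ enters only through a scalar factor, and one linear feedback is strong Pareto for every $\gamma$ with a finite second moment. In general, however, the strong Pareto policy changes with $\gamma$.

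Suppose then that the controller observes the states but does not know the distribution of the first one. For instance, one protocol may have to serve populations of different compositions. Writing $\rho^*(\gamma):=\inf_\pi\rho(\pi,\gamma)$, we ask for the least $C$ such that every model has a policy $\pi$ with

$$\rho(\pi,\gamma)\le C\rho^*(\gamma)\quad\text{for all }\gamma. \tag{1.1}$$

**Contributions of this paper.** We work under the hypotheses of [11] (Assumption 2.1 below), and let $\gamma$ range over the distributions from which finite costs are attainable. For each $q\ge2$ and each discount factor, the least constant in (1.1) is as follows.

| Class of policies | Euclidean norm | Maximum norm | Determined here for |
|---|---|---|---|
| All policies | $(\sqrt q+\sqrt{q+8})/4$ | $(q+1)/2$ | $\ell_p$, $2\le p\le\infty$ |
| Randomized Markov | $\sqrt q$ | $q$ | every monotone norm |
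| Pareto for every $\gamma$ | $\sqrt q$ | $q$ | every monotone norm |

The constant in the first row is attained by a policy that remembers the initial state and then acts as a strong Pareto policy for that state, with respect to an auxiliary inner product. The change of inner product matters even in the Euclidean case. Using the Euclidean strong Pareto policy of each initial state gives the strictly larger worst-case factor $(1+\sqrt q)/2$.

In the second row the upper bound is elementary, and the result is that it cannot be improved. For a fixed $\gamma$, randomized stationary policies attain every finite cost vector. Across initial states, by contrast, neither randomization nor time dependence gives a better guarantee than a weighted sum. For every monotone norm, we also show that arbitrary policies improve on the Markov constant by a factor of at most $2q/(q+1)$.

**Related literature.** Points closest to the virtual minimum are the compromise solutions of Yu [17]. For finite MCPs, Perny and Weng [16] and Ogryczak, Perny and Weng [15] showed that compromise policies depend on the initial state. Feinstein et al. [8] show that cost vectors chosen separately at each initial state need not be realized by one Markov policy. For models with uncertain transitions, Benyamine et al. [2] characterize the uncertainty sets and risk measures that guarantee a stationary policy optimal for all initial distributions. These results concern exact attainment. We know of no earlier determination of the best approximation factor in (1.1).

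The closest quantitative results belong to scheduling. Christodoulou, Koutsoupias and Kovács [5] showed that the best makespan ratio for splitting tasks among $q$ machines, each task independently of the others, is $(q+1)/2$; see also Lu and Yu [13]. In our terms this is the maximum norm, with a single decision among multiples of the unit vectors. Thus the value $(q+1)/2$ in the table is theirs, and we extend it to general MCPs. We borrow two ideas from this work:

- Our lower bounds for arbitrary policies use their star-shaped instance.
- The allocation rule of [5] amounts to a Euclidean projection, which is the case $p=\infty$ of our policy.

The modified inner product, and the inequality showing that it is exactly optimal for every $q$ and every finite $p\ge2$, appear to be new.

The bound for weighted sums is the familiar comparison of norms, used for instance by Nisan and Ronen [14]. In scheduling, the resulting factor $q$ is optimal for deterministic truthful mechanisms [6], but randomization asymptotically halves it [1, 13]. For Markov policies we find that randomization gains nothing. Our proof extracts a vector of weights from any rule with a bounded ratio. This conclusion resembles Harsanyi's aggregation theorem [9], although we assume no preference axioms.

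**Organization of the paper.** Section 2 describes the model and Section 3 states the results. Section 4 gives a device for fixing the virtual minimum and proves the lower bounds that need only one decision. The two main proofs are in Sections 5 and 6. Section 7 lists what remains open.

**Remark 1.1.** (Notation) The unit vectors of $\mathbb R^q$ are $e_1,\dots,e_q$, and $\mathbf 1$ is their sum. Vector inequalities are coordinatewise, and $\lambda\gg0$ means that all coordinates are positive. A norm is *monotone* if $0\le u\le v$ implies $\|u\|\le\|v\|$. As an argument of $V$, $\rho$ and so on, a state $x$ stands for the Dirac measure at $x$. The integer $q\ge2$ and the discount factor $\delta\in(0,1)$ are fixed, and $n:=q-1$.

## 2 Multiobjective MCPs

A control model is a tuple $(X,A,\mathbb K,Q,c,\delta)$. The state space $X$ and the action space $A$ are Borel spaces. The set $\mathbb K\subset X\times A$ of feasible pairs has sections $A(x)$ and contains the graph of a Borel map from $X$ to $A$. The transition law $Q$ is a stochastic kernel on $X$ given $\mathbb K$, and $c=(c_1,\dots,c_q):\mathbb K\to\mathbb R^q$ is the cost per stage. All our models satisfy the following conditions, which are [11, Assumption 3.1(a)–(c)].

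**Assumption 2.1.**

(a) $\mathbb K$ is closed.

(b) Each $c_i$ is nonnegative and lower semicontinuous, and the sets $\{c_1\le k\}$, $k\in\mathbb R$, are compact.

(c) $\int h(y)Q(dy|\cdot)$ is continuous on $\mathbb K$ for every bounded continuous $h$ on $X$.

A model is *finite* if $X$ and $A$ are finite. In that case the assumption only says that $c\ge0$.

A *policy* is a sequence $\pi=\{\pi_t\}$ of stochastic kernels $\pi_t(\cdot|x_0,a_0,\dots,x_t)$ concentrated on $A(x_t)$. It is *Markov* if each $\pi_t$ depends on the history only through $x_t$. Thus Markov policies may be randomized and time dependent. Let

$$V(\pi,\gamma):=(1-\delta)E^\pi_\gamma\sum_{t=0}^\infty\delta^tc(x_t,a_t)=\int V(\pi,x)\,\gamma(dx).$$

Let $\Pi_0(\gamma)$ be the set of policies for which this vector is finite, and call $\gamma$ *admissible* if $\Pi_0(\gamma)\neq\emptyset$. As in [11, Sections 4 and 5], only policies with finite costs are compared.

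**Definition 2.2.** Fix a monotone norm. For admissible $\gamma$ and $\pi\in\Pi_0(\gamma)$, let

$$V_i^*(\gamma):=\inf_{\tilde\pi\in\Pi_0(\gamma)}V_i(\tilde\pi,\gamma),\qquad D(\pi,\gamma):=V(\pi,\gamma)-V^*(\gamma)\ge0,$$

and $\rho(\pi,\gamma):=\|D(\pi,\gamma)\|$. For other policies put $\rho(\pi,\gamma):=\infty$. A policy is *strong Pareto for* $\gamma$ if it attains $\rho^*(\gamma):=\inf_\pi\rho(\pi,\gamma)$. A policy $\pi\in\Pi_0(\gamma)$ is *Pareto for* $\gamma$ if $V(\tilde\pi,\gamma)\le V(\pi,\gamma)$ implies $V(\tilde\pi,\gamma)=V(\pi,\gamma)$.

We use two known facts.

**(F1) Weighted sums.** For each $\lambda\gg0$ there is a deterministic stationary policy $f_\lambda$ that minimizes $\lambda\cdot V(\pi,x)$ over all policies, for every $x\in X$. This is the existence theorem for discounted models with inf-compact costs and weakly continuous transitions [7, Theorem 2], applied to $\lambda\cdot c$.

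**(F2) Occupation measures.** Let $M_\delta(x)$ be the set of probability measures $\mu$ on $\mathbb K$ such that $\langle\mu,c\rangle:=\int c\,d\mu$ is finite and the marginal $\widehat\mu$ on $X$ satisfies

$$\widehat\mu(B)=(1-\delta)1_B(x)+\delta\int_{\mathbb K}Q(B|\cdot)\,d\mu\quad\text{for all Borel }B\subset X. \tag{2.1}$$

Then $\{V(\pi,x)\mid\pi\in\Pi_0(x)\}=\{\langle\mu,c\rangle\mid\mu\in M_\delta(x)\}$, which is a convex set. If $\mu\in M_\delta(x)$ equals $\widehat\mu(dy)\varphi(da|y)$ for a randomized stationary policy $\varphi$, then $V(\varphi,x)=\langle\mu,c\rangle$. See [10, Theorem 6.3.7] and [11, Lemmas 4.2 and 4.3].

**Lemma 2.3.** *The set $X_0:=\{x\mid\Pi_0(x)\ne\emptyset\}$ is Borel, and $V^*$ is a Borel function on it. If $\gamma$ is admissible, then $\gamma(X_0)=1$ and $V^*(\gamma)=\int V^*(x)\gamma(dx)$. Consequently,*

$$D(\pi,\gamma)=\int D(\pi,x)\,\gamma(dx)\quad\forall\,\pi\in\Pi_0(\gamma). \tag{2.2}$$

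*Proof:* For $\lambda\gg0$, the Borel function $W_\lambda:=\lambda\cdot V(f_\lambda,\cdot)$ is finite exactly on $X_0$. For admissible $\gamma$, (F1) gives

$$\int W_\lambda\,d\gamma=\min_{\pi\in\Pi_0(\gamma)}\lambda\cdot V(\pi,\gamma)<\infty. \tag{2.3}$$

Take $\lambda=e_i+k^{-1}\mathbf 1$ and let $k\to\infty$. Interchanging two infima shows that the minimum in (2.3) decreases to $V_i^*(\gamma)$. In particular, $W_\lambda(x)\downarrow V_i^*(x)$ on $X_0$. Dominated convergence completes the proof. □

## 3 Policies for all initial distributions

**Definition 3.1.** A policy $\pi$ is *$C$-strong* if $\rho(\pi,\gamma)\le C\rho^*(\gamma)$ for every admissible $\gamma$.

**Markov policies.** Given a monotone norm, let

$$\omega:=(\|e_1\|,\dots,\|e_q\|),\qquad\kappa:=\max\{\omega\cdot v\mid v\ge0,\ \|v\|=1\}. \tag{3.1}$$

For the $\ell_p$-norm, $\omega=\mathbf 1$ and $\kappa=q^{1-1/p}$.

**Theorem 3.2.** *Let the norm be monotone, and let $0<C<\kappa$.*

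(a) *In every model satisfying Assumption 2.1, the deterministic stationary policy $f_\omega$ is $\kappa$-strong and is Pareto for every admissible $\gamma$.*

(b) *There is a finite model in which every Markov policy $\pi$ satisfies $\rho(\pi,x)>C\rho^*(x)$ for some initial state $x$.*

(c) *There is a finite model in which no $C$-strong policy is Pareto for every $\gamma$.*

*Proof of (a):* By (2.3), $f_\omega$ minimizes $\omega\cdot V(\cdot,\gamma)$, so it is Pareto for $\gamma$. For $\pi\in\Pi_0(\gamma)$, the triangle inequality and (3.1) give

$$\|D(f_\omega,\gamma)\|\le\omega\cdot D(f_\omega,\gamma)\le\omega\cdot D(\pi,\gamma)\le\kappa\|D(\pi,\gamma)\|.\qquad\square$$

Part (c) is proved in Section 4, and part (b) in Section 6.

**Arbitrary policies.** Let $2\le p\le\infty$, and let $r\in[1,2]$ be the conjugate exponent. Define

$$\sigma_p:=\frac12\max_{0\le b\le1}\left(\frac{2^r+n(1+b)^r}{1+nb^r}\right)^{1/r}. \tag{3.2}$$

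The quotient equals $2^r$ at $b=1$ and is always less than $2^rq$. Hence $1\le\sigma_p<q^{1-1/p}$. We show in Lemma 5.1 that the maximum is attained at

$$\beta:=\frac1{(2\sigma_p)^p-1}\quad\text{if }p<\infty,\qquad\beta:=0\quad\text{if }p=\infty. \tag{3.3}$$

As $0\le\beta<1$, the formula

$$(u,v)_\beta:=(1-\beta)\,u\cdot v+\beta(\mathbf 1\cdot u)(\mathbf 1\cdot v) \tag{3.4}$$

defines an inner product. Its norm $|\cdot|_\beta$ is monotone, and $|e_i|_\beta=1$ for all $i$.

**Theorem 3.3.** *Let distances be measured in the $\ell_p$-norm, with $2\le p\le\infty$.*

(a) *Every model satisfying Assumption 2.1 has a policy of the form $\pi_t^*=\varphi(\cdot|x_0,x_t)$ that is strong Pareto in the norm $|\cdot|_\beta$ for every $x\in X_0$. Any such policy is $\sigma_p$-strong.*

(b) *For each $0<C<\sigma_p$ there is a finite model that has no $C$-strong policy.*

For other norms we have the following bound on the benefit of memory.

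**Proposition 3.4.** *For every monotone norm and every $0<C<\kappa(q+1)/(2q)$, there is a finite model that has no $C$-strong policy.*

**Example 3.5.** For $p=\infty$ the quotient in (3.2) decreases in $b$, so $\sigma_\infty=(q+1)/2$. Thus Proposition 3.4 is sharp for the maximum norm.

For $p=2$ the quotient is the Rayleigh quotient of

$$\begin{pmatrix}q+3&\sqrt n\\ \sqrt n&1\end{pmatrix}$$

at the vector $(1,b\sqrt n)$. The matrix has trace $q+4$ and determinant $4$, so its larger eigenvalue is $\xi=(\sqrt q+\sqrt{q+8})^2/4$. The eigenvector corresponds to $b=1/(\xi-1)\in(0,1)$. Therefore

$$\sigma_2=\frac{\sqrt q+\sqrt{q+8}}4 .$$

With two costs, for instance, the best factor is $1.144\ldots$ for arbitrary policies and $1.414\ldots$ for Markov policies.

## 4 Finite models with virtual minimum zero

In the lower bounds it is convenient to measure distances from the origin. We first show how to place the virtual minimum there.

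**Exit actions.** In a finite model, call $x$ an *entrance state* if $Q(\{x\}|\cdot)\equiv0$. Fix a set $E$ of entrance states, a *default* action at each of them, and a number $N>0$. Enlarge the model by adding $q$ *exit actions* at every state of $E$. Exit $i$ costs $N(\mathbf 1-e_i)$ and leads to a new absorbing state with the same cost per stage.

Given a policy $\pi$ of the enlarged model, let $\pi'$ be the policy of the original model obtained by transferring the probability of the exits to the default action. If $\pi$ is Markov, so is $\pi'$. Below, $V^*$, $\rho$ and $\rho^*$ refer to the enlarged model.

**Lemma 4.1.** *Let the norm be monotone and let $\varepsilon>0$. For all sufficiently large $N$, every $\gamma$ concentrated on $E$ has $V^*(\gamma)=0$, and $\rho(\pi,\gamma)\le C\rho^*(\gamma)$ implies*

$$\|V(\pi',\gamma)\|\le(1+\varepsilon)C\,\|V(\tilde\pi,\gamma)\| \tag{4.1}$$

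*for every policy $\tilde\pi$ of the original model.*

*Proof:* Exit $i$ makes the $i$th cost zero, so $V^*(\gamma)=0$. Exits are available only at time $0$. Let $\eta$ be the probability that $\pi$ takes one, and let $\bar c$ bound the original costs. Then

$$V(\pi',\gamma)\le V(\pi,\gamma)+\eta\bar c\,\mathbf 1\qquad\text{and}\qquad\eta N\le\mathbf 1\cdot V(\pi,\gamma).$$

By monotonicity and the equivalence of norms, $\|V(\pi',\gamma)\|\le(1+\varepsilon)\|V(\pi,\gamma)\|$ once $N$ exceeds a number independent of $\pi$ and $\gamma$. Finally, $\|V(\pi,\gamma)\|=\rho(\pi,\gamma)$ and $\rho^*(\gamma)\le\|V(\tilde\pi,\gamma)\|$. □

**One-decision models.** We say that an entrance state *offers* a list of vectors if it has one action for each vector $u$ in the list. This action costs $u$ and leads to an absorbing state with cost $u$ per stage, so its total cost vector is $u$.

Let $\bar e_i:=e_i/\omega_i$, a vector of norm one. If $v$ attains the maximum in (3.1), then $\bar\alpha_j:=\omega_jv_j/\kappa$ defines a probability vector with

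$$\Big\|\sum_j\bar\alpha_j\bar e_j\Big\|=\frac1\kappa. \tag{4.2}$$

**Proof of Theorem 3.2(c).** Choose $\varepsilon>0$ with $(1+\varepsilon)C<(1-\varepsilon)\kappa$. For each ordered pair $(i,j)$, including $i=j$, take a state $x_{ij}$ that offers $(1-\varepsilon)\bar e_i$, as the default, and $\bar e_j$. Add exits at these states as in Lemma 4.1.

Suppose that $\pi$ is Pareto for the uniform distribution on the $x_{ij}$. The attainable cost vectors form a polytope, and every Pareto point of a polytope minimizes some linear form with coefficients $\lambda\gg0$ [12]. By (F1), $\pi$ then minimizes $\lambda\cdot V(\cdot,x_{ij})$ for every pair $(i,j)$.

Choose $i$ minimizing $\lambda\cdot\bar e_i$. For every $j$ we have $(1-\varepsilon)\lambda\cdot\bar e_i<\lambda\cdot\bar e_j$, so $\pi$ never takes the second action at $x_{ij}$. Hence $V(\pi',x_{ij})=(1-\varepsilon)\bar e_i$ for all $j$. Let $\gamma$ give mass $\bar\alpha_j$ to $x_{ij}$, and let $\tilde\pi$ always take the second action. If $\pi$ were $C$-strong, (4.1) and (4.2) would give $1-\varepsilon\le(1+\varepsilon)C/\kappa$, a contradiction. □

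**Proofs of Proposition 3.4 and Theorem 3.3(b).** We use the instance of [5, 13]. For each unordered pair $\{i,j\}$, including $i=j$, take a state $x_{ij}=x_{ji}$ that offers $\bar e_i$ and $\bar e_j$. Add exits as in Lemma 4.1, and suppose that $\pi$ is $C$-strong. Let $\theta_{ij}$ be the probability that $\pi'$ chooses $\bar e_i$ at $x_{ij}$. Then $\theta_{ii}=1$, and $\theta_{ij}+\theta_{ji}=1$ for $i\ne j$.

Given an index $i$ and a probability vector $\alpha$, start at $x_{ij}$ with probability $\alpha_j$, and let $\tilde\pi$ choose $\bar e_j$ there. By (4.1), the vector

$$u:=\sum_j\alpha_j\big[\theta_{ij}\bar e_i+(1-\theta_{ij})\bar e_j\big]$$

satisfies

$$\|u\|\le(1+\varepsilon)C\,\Big\|\sum_j\alpha_j\bar e_j\Big\|. \tag{4.3}$$

For Proposition 3.4 take $\alpha=\bar\alpha$. Since

$$\sum_{i,j}\alpha_i\alpha_j\theta_{ij}=\frac12\Big(1+\sum_i\alpha_i^2\Big)\ge\frac{q+1}{2q},$$

some $i$ has $\|u\|\ge\sum_j\alpha_j\theta_{ij}\ge(q+1)/(2q)$. By (4.2) and (4.3), $(1+\varepsilon)C\ge\kappa(q+1)/(2q)$. This is false if $\varepsilon$ was chosen small enough.

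For Theorem 3.3(b) we have $\bar e_j=e_j$. Choose $i$ with $\sum_{j\ne i}\theta_{ij}\ge n/2$, and let $b$ attain the maximum in (3.2). Put $z_i:=1$ and $z_j:=b$ for $j\ne i$, so that $\|z+\mathbf 1\|_r=2\sigma_p\|z\|_r$. Take $\alpha_j$ proportional to $(1+z_j)^{r-1}$. The $\alpha_j$ with $j\ne i$ are equal, and $\alpha$ gives equality in Hölder's inequality with $z+\mathbf 1$. Hence

$$z\cdot u=\alpha_i+\sum_{j\ne i}\alpha_j\big[b+(1-b)\theta_{ij}\big]\ge\tfrac12(z+\mathbf 1)\cdot\alpha=\sigma_p\|z\|_r\|\alpha\|_p .$$

Thus $\|u\|_p\ge\sigma_p\|\alpha\|_p$, and (4.3) gives $(1+\varepsilon)C\ge\sigma_p$. Again this is false for small $\varepsilon$. □

## 5 Proof of Theorem 3.3(a)

The nearest point of a convex set satisfies an inequality that is preserved when we average over the initial state. Lemma 5.2 converts that inequality into the sharp $\ell_p$ bound. It rests on a property of the function

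$$g(t):=(2\sigma_p)^r\,t^r-(1+t)^r,\qquad0\le t\le1 .$$

**Lemma 5.1.** *The number $\beta$ in (3.3) attains the maximum in (3.2) and minimizes $g$. Moreover, $g(1)+ng(\beta)=0$, and*

$$g(t)-g(\beta)\ge\big[g(1)-g(\beta)\big]\frac{(t-\beta)^2}{(1-\beta)^2}\quad\forall\,t\in[0,1]. \tag{5.1}$$

*Proof:* By (3.2), $g(1)+ng(b)\ge0$ on $[0,1]$, with equality exactly at the maximizers in (3.2). These are therefore the minimizers of $g$.

If $r=1$, then $g(t)=qt-1$. The minimizer is $\beta=0$, and (5.1) reads $qt\ge qt^2$.

Let $1<r\le2$. Since $g'(0)<0<g'(1)$, a minimizer solves $g'(t)=0$, that is, $1+1/t=(2\sigma_p)^p$. So it equals $\beta$. For $t>0$,

$$g'''(t)=r(r-1)(r-2)\big[(2\sigma_p)^rt^{r-3}-(1+t)^{r-3}\big]\le0 .$$

Taylor's formula at $\beta$ gives

$$g(t)-g(\beta)=(t-\beta)^2\int_0^1(1-s)\,g''\big(\beta+s(t-\beta)\big)\,ds .$$

The integral is nonincreasing in $t\in(0,1]$, so it is at least its value at $t=1$. This proves (5.1) for $t>0$, and continuity gives the case $t=0$. □

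**Lemma 5.2.** *If $u,v\ge0$ and $|2u-v|_\beta\le\mathbf 1\cdot v$, then $\|u\|_p\le\sigma_p\|v\|_p$.*

*Proof:* Choose a nonzero $z\ge0$ with $z\cdot u=\|z\|_r\|u\|_p$, and scale it so that

$$\max\{z\cdot w\mid|w|_\beta=1\}=1. \tag{5.2}$$

As $|e_i|_\beta=1$, every $z_i$ lies in $[0,1]$. If $w$ attains the maximum in (5.2), the Cauchy–Schwarz inequality and (3.4) give

$$1=(z-\beta\mathbf 1)\cdot w+\beta(\mathbf 1\cdot w)\le\left(\frac{\|z-\beta\mathbf 1\|_2^2}{1-\beta}+\beta\right)^{1/2}|w|_\beta .$$

Hence $\sum_i(z_i-\beta)^2\ge(1-\beta)^2$. Summing (5.1) over the coordinates of $z$, and using $g(1)\ge g(\beta)$, we get

$$\sum_ig(z_i)\ge qg(\beta)+g(1)-g(\beta)=0 .$$

This says that $\|z+\mathbf 1\|_r\le2\sigma_p\|z\|_r$. By (5.2) and the hypothesis, $z\cdot(2u-v)\le\mathbf 1\cdot v$. Therefore

$$2\|z\|_r\|u\|_p=2z\cdot u\le(z+\mathbf 1)\cdot v\le2\sigma_p\|z\|_r\|v\|_p.\qquad\square$$

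Next we choose strong Pareto policies measurably in the initial state. We use the following theorem of Brown and Purves [4, Corollary 1]. Let $F$ be a real Borel function on a Borel subset $Z$ of a product of two Borel spaces. Suppose that each nonempty section $Z_x$ is $\sigma$-compact, and that $F(x,\cdot)$ is lower semicontinuous on $Z_x$ and attains its infimum. Then there is a Borel selection of minimizers on the projection of $Z$.

**Lemma 5.3.** *For every monotone norm there is a policy of the form $\pi_t^*=\varphi(\cdot|x_0,x_t)$ that is strong Pareto for every $x\in X_0$.*

*Proof:* Give the space $\mathcal P(\mathbb K)$ of probability measures on $\mathbb K$ the topology of weak convergence. Testing (2.1) against bounded continuous functions and using Assumption 2.1(c), we see that the pairs $(x,\mu)$ satisfying (2.1) form a closed subset of $X\times\mathcal P(\mathbb K)$. The maps $\mu\mapsto\langle\mu,c_i\rangle$ are lower semicontinuous. Hence

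$$Z:=\{(x,\mu)\mid\mu\in M_\delta(x)\}$$

is Borel, and by (F2) its projection is $X_0$. The sets

$$\{\mu\in M_\delta(x)\mid\mathbf 1\cdot\langle\mu,c\rangle\le k\},\qquad k=1,2,\dots, \tag{5.3}$$

are closed, and they are tight because $c_1$ is inf-compact. By Prohorov's theorem they are compact, so $Z_x$ is $\sigma$-compact.

The function $F(x,\mu):=\|\langle\mu,c\rangle-V^*(x)\|$ is Borel on $Z$ by Lemma 2.3. The vector inside the norm has nonnegative coordinates that are lower semicontinuous in $\mu$. As the norm is monotone, $F(x,\cdot)$ is lower semicontinuous on $Z_x$. Each of its level sets lies in one of the sets (5.3), so its infimum is attained.

Let $x\mapsto\mu_x$ be a Borel selection of minimizers, extended to $X\setminus X_0$ by a fixed element of $\mathcal P(\mathbb K)$. By the disintegration theorem for kernels [3, Proposition 7.27], there is a stochastic kernel $\varphi$ on $A$ given $X\times X$ with

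$$\mu_x(dy,da)=\widehat\mu_x(dy)\,\varphi(da|x,y).$$

The Borel set $\{(x,y)\mid\varphi(A(y)|x,y)<1\}$ has $\widehat\mu_x$-null sections. On it, redefine $\varphi$ as the Dirac measure at $f_{\mathbf 1}(y)$. Then $\pi_t^*:=\varphi(\cdot|x_0,x_t)$ is a policy, and (F2) gives $V(\pi^*,x)=\langle\mu_x,c\rangle$ for every $x\in X_0$. □

**Proof of Theorem 3.3(a).** Lemma 5.3, applied to $|\cdot|_\beta$, gives the existence statement. Let $\pi^*$ be any policy that is strong Pareto in this norm for all $x\in X_0$, and put $d(x):=D(\pi^*,x)$.

The set $\{D(\pi,x)\mid\pi\in\Pi_0(x)\}$ is convex by (F2), and $d(x)$ is its point of least norm $|\cdot|_\beta$. Thus every $v$ in this set satisfies $(d(x),v-d(x))_\beta\ge0$, which is equivalent to $|2d(x)-v|_\beta\le|v|_\beta$. As $v\ge0$ and $|e_i|_\beta=1$, we also have $|v|_\beta\le\mathbf 1\cdot v$.

Now let $\gamma$ be admissible and $\pi\in\Pi_0(\gamma)$. For $\gamma$-almost every $x$ we have $\pi\in\Pi_0(x)$, and so

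$$|2d(x)-D(\pi,x)|_\beta\le\mathbf 1\cdot D(\pi,x).$$

In particular $d$ is $\gamma$-integrable, and $\pi^*\in\Pi_0(\gamma)$ by Lemma 2.3. Integrating and using (2.2), we obtain

$$|2D(\pi^*,\gamma)-D(\pi,\gamma)|_\beta\le\mathbf 1\cdot D(\pi,\gamma). \tag{5.4}$$

By Lemma 5.2, $\|D(\pi^*,\gamma)\|_p\le\sigma_p\|D(\pi,\gamma)\|_p$. Taking the infimum over $\pi$ completes the proof. □

**Example 5.4.** (Example 3.5 continued) Let $p=2$, and let $\pi^\circ$ be strong Pareto in the *Euclidean* norm for every $x\in X_0$. The derivation of (5.4) applies with the Euclidean inner product. Since $\mathbf 1\cdot v\le\sqrt q\,\|v\|_2$, it shows that $\pi^\circ$ is $(1+\sqrt q)/2$-strong.

This factor can be attained. Take states $x_1,\dots,x_q$, where $x_j$ offers $e_j$ and

$$d^j:=\tfrac12\big(e_j+q^{-1/2}\mathbf 1\big),$$

and add exits. We have $d^j\cdot e_j=\|d^j\|_2^2$, and $d^j\cdot N(\mathbf 1-e_i)\ge\|d^j\|_2^2$ for large $N$. So $d^j$ is the unique attainable vector closest to $V^*(x_j)=0$, and $V(\pi^\circ,x_j)=d^j$. For the uniform distribution $\gamma$ on the $x_j$,

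$$\rho(\pi^\circ,\gamma)=\frac{1+\sqrt q}{2\sqrt q},\qquad\rho^*(\gamma)\le\|q^{-1}\mathbf 1\|_2=\frac1{\sqrt q}.$$

As $(1+\sqrt q)/2>\sigma_2$ for all $q\ge2$, exact optimality from every initial state is incompatible, in this model, with the guarantee of Theorem 3.3(a).

## 6 Proof of Theorem 3.2(b)

When a Markov policy chooses between two subproblems, it has already fixed its behavior inside each of them. It can only mix the two resulting cost vectors. We first study this restriction on an infinite family of decision trees, and then pass to a finite model by compactness.

**Trees and rules.** The trees of height $0$ are $e_1,\dots,e_q$. A tree of height $m+1$ is a quadruple

$$T=(s',T',s'',T''),$$

where $s',s''\in(0,1]$ and $T',T''$ are trees of height $m$. The set of *outcomes* of a tree is defined by

$$\Lambda(e_j):=\{e_j\},\qquad\Lambda(T):=s'\Lambda(T')\cup s''\Lambda(T'').$$

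Each outcome has the form $te_j$ with $t>0$.

A *rule* is an arbitrary function $\theta$ from the trees of positive height to $[0,1]$. Its *value* $u=u_\theta$ is defined by

$$u(e_j):=e_j,\qquad u(T):=\theta(T)\,s'u(T')+(1-\theta(T))\,s''u(T''). \tag{6.1}$$

The tree $(1,T,1,T)$ has the same outcomes as $T$, and the same value under every rule. So finitely many trees can always be brought to a common height.

A *test* consists of trees $T_1,\dots,T_q$, outcomes $v^j\in\Lambda(T_j)$, and a probability vector $\alpha$. A rule *passes* the test with constant $C$ if

$$\Big\|\sum_j\alpha_ju(T_j)\Big\|\le C\,\Big\|\sum_j\alpha_jv^j\Big\|. \tag{6.2}$$

For the next two lemmas, fix a rule that passes every test with a constant $C<\infty$. Let $B_j\subset\mathbb R^q_+$ be the closure of

$$\{u(T)/t\mid T\text{ a tree},\ te_j\in\Lambda(T)\}.$$

This set records what the rule may pay, per unit, when an outcome in the direction $e_j$ is available. It contains $e_j$. By homogeneity, (6.2) holds for all $\alpha\ge0$. Taking $v^j=t_je_j$ and $\alpha_j=v_j/t_j$, and passing to closures, we obtain

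$$\Big\|\sum_jv_jw^j\Big\|\le C\|v\|\quad\forall\,v\ge0,\ w^1\in B_1,\dots,w^q\in B_q. \tag{6.3}$$

In particular, each $B_j$ is compact. Let $h_j(z):=\max\{z\cdot w\mid w\in B_j\}$ be its support function.

**Lemma 6.1.** *There is a vector $\lambda\gg0$ such that $h_j/\lambda_j=h_k/\lambda_k$ on $\mathbb R^q_+$ for all $j$ and $k$.*

*Proof:* Each $h_j$ is convex and Lipschitz, and $h_j(z)\ge z_j>0$ for $z\gg0$. Every maximizer of $z\cdot w$ over $B_j$ is a subgradient of $h_j$ at $z$. So, where $h_j$ is differentiable, $\nabla h_j(z)$ is the unique maximizer.

Fix $j$, $k$, and a point $z\gg0$ at which both $h_j$ and $h_k$ are differentiable. Put

$$y':=\frac{\nabla h_j(z)}{h_j(z)},\qquad y'':=\frac{\nabla h_k(z)}{h_k(z)},$$

so that $z\cdot y'=z\cdot y''=1$. We claim that $y'=y''$.

Let $\varepsilon>0$. As $\nabla h_j(z)\in B_j$ and $\nabla h_k(z)\in B_k$, there are trees $T',T''$ of equal height, with outcomes $t'e_j\in\Lambda(T')$ and $t''e_k\in\Lambda(T'')$, such that

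$$\Big\|\frac{u(T')}{t'h_j(z)}-y'\Big\|\le\varepsilon,\qquad\Big\|\frac{u(T'')}{t''h_k(z)}-y''\Big\|\le\varepsilon. \tag{6.4}$$

Let $\tau:=\min\{t'h_j(z),\,t''h_k(z)\}$, and form the tree

$$T:=\Big(\frac{\tau}{t'h_j(z)},\ T',\ \frac{\tau}{t''h_k(z)},\ T''\Big).$$

By (6.1) and (6.4), the vector $y_\varepsilon:=u(T)/\tau$ is within $\varepsilon$ of the segment $[y',y'']$. Both $(\tau/h_j(z))e_j$ and $(\tau/h_k(z))e_k$ are outcomes of $T$. Therefore

$$h_j(z)\,y_\varepsilon\in B_j\qquad\text{and}\qquad h_k(z)\,y_\varepsilon\in B_k .$$

Let $y$ be a cluster point of $y_\varepsilon$ as $\varepsilon\to0$. It lies on the segment, so $z\cdot y=1$. Hence $h_j(z)y$ is a point of $B_j$ that maximizes $z\cdot w$, and uniqueness gives $y=y'$. In the same way $y=y''$, which proves the claim.

Thus $\log h_j-\log h_k$ has gradient zero almost everywhere on the connected open set $\{z\gg0\}$. Being locally Lipschitz, it is constant there. The resulting proportionality extends to $\mathbb R^q_+$ by continuity. □

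**Lemma 6.2.** *$C\ge\kappa$.*

*Proof:* With $\lambda$ as in Lemma 6.1, choose $i$ minimizing $\lambda_i/\omega_i$. Since $h_i(e_i)\ge1$,

$$h_j(e_i)=\frac{\lambda_j}{\lambda_i}\,h_i(e_i)\ge\frac{\omega_j}{\omega_i}\quad\forall\,j .$$

So each $B_j$ contains a vector $w^j\ge(\omega_j/\omega_i)e_i$. For $v\ge0$ we then have $\sum_jv_jw^j\ge(\omega\cdot v)\,\bar e_i$. By monotonicity and (6.3), $\omega\cdot v\le C\|v\|$. The lemma follows from (3.1). □

**Proof of Theorem 3.2(b).** Let $0<C<\kappa$, and choose $\varepsilon>0$ with $C':=(1+\varepsilon)C<\kappa$.

The rules form a compact space in the product topology. For each tree $T$, the map $\theta\mapsto u_\theta(T)$ is a polynomial in finitely many coordinates. Hence the rules that fail a given test with constant $C'$ form an open set. By Lemma 6.2 these open sets cover the space. So there is a finite set $E$ of tests such that *every rule fails some test in $E$ with constant $C'$*. We may assume that all the trees in these tests have the same height $m\ge1$.

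We build a finite model whose states are the tests in $E$, their trees, all subtrees of these, and one further state $o$.

- A test has a single action, which leads to $T_j$ with probability $\alpha_j$. (The probabilities are added if some of the $T_j$ coincide.)
- A tree $(s',T',s'',T'')$ has two actions. The first leads to $T'$ with probability $s'$, and the second leads to $T''$ with probability $s''$. The remaining probability goes to $o$.
- The states $e_1,\dots,e_q$ and $o$ are absorbing. The cost per stage is $e_j$ at the state $e_j$, and zero at every other state.

The tests are entrance states. Add exits at them as in Lemma 4.1. Suppose that a Markov policy $\pi$ of the enlarged model satisfies $\rho(\pi,x)\le C\rho^*(x)$ for all $x\in E$.

Whichever test the process starts from, a tree $T$ of height $k\ge1$ can be visited only at time $m+1-k$. Let $\theta(T)$ be the probability that the Markov policy $\pi'$ takes the first action at $T$ at that time. Extend $\theta$ arbitrarily to the trees outside the model. A state $e_j$ can be first reached only at time $m+1$. By (6.1), for each test $x\in E$,

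$$V(\pi',x)=\delta^{m+1}\sum_j\alpha_ju_\theta(T_j).$$

On the other hand, the set of cost vectors attainable from a tree $T$ of height $m$ is convex and contains $\delta^m\Lambda(T)$. So there is a policy $\tilde\pi$ of the original model, which remembers $x_1$, with

$$V(\tilde\pi,x)=\delta^{m+1}\sum_j\alpha_jv^j .$$

By (4.1), the rule $\theta$ passes the test $x$ with constant $C'$. This holds for every $x\in E$, contrary to the choice of $E$. □

## 7 Further remarks

**The cost of the better guarantee.** For $2\le p\le\infty$ we have $\sigma_p<\kappa$. By Theorem 3.2, there are models in which no $\sigma_p$-strong policy is Markov, and models in which every $\sigma_p$-strong policy is dominated for some initial distribution. By Theorem 3.3(a), the only memory needed to reach $\sigma_p$ is the initial state.

**Size of the models.** The loss in Theorem 3.2(b) comes from successive decisions. In the one-decision models of Section 4, the policy of Theorem 3.3(a) can be taken stationary. The compactness argument in Section 6 gives no bound on the height $m$, and we do not know how fast the best Markov factor for $m$ decisions approaches $\kappa$.

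**Other norms.** For arbitrary policies and a general monotone norm, we have only shown that the best factor lies between $\kappa(q+1)/(2q)$ and $\kappa$. It equals $1$ for the $\ell_1$-norm. For $1<p<2$ the proof of Lemma 5.1 breaks down because $r>2$, and we have not determined the exact factor.
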